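\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\scX}{\mathscr{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Bounds of optimal order on the \L{}ojasiewicz exponent of semi-algebraic functions at critical and asymptotic critical values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

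\begin{abstract}
We bound the exponent in the \L{}ojasiewicz gradient inequality for an arbitrary semi-algebraic function of $n$ variables. If the graph is described by polynomials of degree at most $d$, however many, then the exponent is at most $1-1/E$, where
$E=\max_k\binom{n-1}{k-1}d^k(d-1)^{n-k}$.
For fixed $n$ this is $\OO(d^n)$, and no number smaller than $d^n$ works. We need no continuity, smoothness or constraint qualification. The inequality is global, so it also applies at asymptotic critical values, such as an infimum that is not attained. We deduce error bounds of optimal order $d^n$ for all systems of polynomial inequalities, and we show that the exponent in the \L{}ojasiewicz inequality between two semi-algebraic functions has exact order $d^{n+1}$.

For a polynomial on $\R^n$ we replace $E$ by $(d-1)^n+1$, or by one plus the normalized volume of a Newton polytope. We construct polynomials that require at least $(d-1)^n/8$, at a critical point or at infinity. This determines the worst case up to an absolute constant.
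\end{abstract}

\tableofcontents

\section{Introduction}

Consider a semi-algebraic function $f:\scX\to\R$, with $\scX\subset\R^n$, whose infimum $f^*$ is finite. For polynomial $f$, Jeronimo, Perrucci and Tsigaridas \cite{JPT} bounded the degree and the size of $f^*$ in the compact case. El Hilany and Tsigaridas \cite{ET} treated infima that are not attained, under non-degeneracy conditions on $\scX$, by viewing $f^*$ as an \emph{asymptotic critical value}. This is a limit of $f(x)$ along an unbounded sequence on which $\|x\|\,\|\nabla f(x)\|\to0$.

These bounds concern the number $f^*$. To use it, one also needs to know how $f$ approaches it: how small the gradient can be at a point that is not optimal, and how far a nearly optimal point can be from the solutions. Both are governed by the \L{}ojasiewicz gradient inequality.

Write $\rho(x)=(1+\|x\|^2)^{1/2}$, and let $\partial f$ be the limiting subdifferential (\S\ref{sec:notation}). For $N\ge1$, we say that $f$ \emph{satisfies $(\mathrm{L}_N)$ at $c\in\R$} if there is $\kappa\in(0,1]$ such that
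\begin{equation}\label{eq:L}
\rho(x)^2\,\|\xi\|\ \ge\ \kappa\,|f(x)-c|^{1-1/N}
\qquad\text{whenever }\xi\in\partial f(x)\text{ and }0<|f(x)-c|\le\kappa .
\end{equation}
On bounded sets this is the usual \L{}ojasiewicz, or Kurdyka--\L{}ojasiewicz, inequality with exponent $1-1/N$. The weight $\rho^2$ measures $\xi$ in the round metric of the sphere $\R^n\cup\{\infty\}$. With the weight $\rho$, the inequality is known for smooth $f$ with exponent $1$ \cite{DG}, and the function $1/x$ on $\{x\ge1\}$ shows that no smaller exponent is then possible.

\begin{problem}\label{prb}
Suppose that the graph of $f$ is described by polynomials of degree at most $d$. Find the smallest $N$, in terms of $n$ and $d$, such that $f$ satisfies $(\mathrm{L}_N)$ at every value, and in particular at $f^*$, whether or not it is attained.
\end{problem}

The number $N$ controls error bounds and the speed of descent methods. For example, the convergence rate of the proximal algorithm in \cite{AB} is $\OO(k^{-1/(N-2)})$ after $k$ steps, when $N>2$. The local inequality for nonsmooth functions is due to Bolte, Daniilidis and Lewis \cite{BDL}, with no bound on $N$. Applying quantifier elimination to the definition of $\partial f$ gives $d^{\OO(n^2)}$.

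Better bounds are known in special cases. For a polynomial on a ball, D'Acunto and Kurdyka \cite{DK} proved that
\begin{equation}\label{eq:DK}
N\le d\,(3d-3)^{n-1}.
\end{equation}
The bound $(d-1)^n+1$ holds at strict local extrema, by Gwo\'zdziewicz \cite{Gw}, and in two variables \cite{NPH}. The standard examples, which are sums of squares, require only $2(d/2)^n$. For Nash functions there is a bound of order $d^{3n+1}$ \cite{OSS}.

The situation is similar for error bounds, which compare the violation of a polynomial system with a power of the distance to its solution set. Koll\'ar \cite{Ko} obtained the exponent
\begin{equation}\label{eq:Ko}
\binom{n-1}{\lfloor (n-1)/2\rfloor}\,d^n
\end{equation}
at an isolated solution. Without that assumption, the known exponents are $d(6d-3)^{n-1}$ for equations \cite{KS} and, for inequalities, either exponential in their number \cite{LMP} or of the form $d^{\OO(n^2)}$ \cite{BM}.

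We show that \eqref{eq:Ko} bounds $N$ for every semi-algebraic function, and that $(d-1)^n+1$ bounds it for every polynomial. Both statements include the behaviour at infinity. The first bound is optimal up to a factor that depends only on $n$, and the second up to the factor $8$.

\subsection{Presentation of the results}

Throughout, $d\ge2$. We say that $f:\scX\to\R$ has \emph{degree at most $d$} if its graph is defined by a Boolean combination of sign conditions on polynomials $g_1,\dots,g_s\in\R[x_1,\dots,x_n,z]$ of degree at most $d$. This covers a polynomial on a semi-algebraic set, and a maximum of polynomials, when all the polynomials involved have degree at most $d$. Put
\begin{equation}\label{eq:E}
E(n,d):=\max_{1\le k\le n}\binom{n-1}{k-1}\,d^k(d-1)^{n-k}.
\end{equation}
This number is at most \eqref{eq:Ko}. Replacing the maximum by a sum shows that it is also at most $d(2d-1)^{n-1}$, and hence at most \eqref{eq:DK}.

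\begin{theorem}\label{thm:main}
Every semi-algebraic function of $n$ variables and degree at most $d$ satisfies $(\mathrm{L}_N)$ at every $c\in\R$, with $N=E(n,d)$. No $N<d^n$ has this property.

If $g_1,\dots,g_s$ have integer coefficients of bitsize at most $\tau$, and $c=0$, then one can take $\kappa=2^{-\eta}$ with $\eta=(\tau+\lg s)\,d^{\OO(n)}$.
\end{theorem}

The function may be discontinuous, the set $\scX$ may be singular and not closed, and the exponent does not depend on $s$. For $n\le2$ we have $E(n,d)=d^n$, so the answer to Problem~\ref{prb} is then exact.

\begin{theorem}\label{thm:error}
Let $E=E(n,d)$. In each of the following cases there is $\kappa'>0$ for which the stated inequality holds.
\begin{enumerate}[(i)]
\item Let $f$ be lower semicontinuous of degree at most $d$, let $c\in\R$, and let $S=\{f\le c\}$. Then
\[
f(x)-c\ \ge\ \kappa'\left(\frac{\min\{\dist(x,S),\rho(x)\}}{\rho(x)^2}\right)^{E}\qquad\text{for }x\in\scX\setminus S .
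\]
In particular, if $f^*$ is finite and not attained, then $f(x)-f^*\ge\kappa'\rho(x)^{-E}$ on $\scX$.
\item Let $h_1,\dots,h_s$ be polynomials of degree at most $d$ such that $S=\{h_1\le0,\dots,h_s\le0\}\subset\R^n$ is not empty. Then
\[
\max_i h_i(x)\ \ge\ \kappa'\left(\frac{\dist(x,S)}{1+\|x\|^2}\right)^{E}\qquad\text{for }x\in\R^n\setminus S .
\]
\item Let $f,g$ be continuous functions of degree at most $d$ on a compact set $A\subset\R^n$, with $f^{-1}(0)\subset g^{-1}(0)$. Then $|f|\ge\kappa'\,|g|^{E(n+1,d)}$ on $A$.
\end{enumerate}
The exponent cannot be smaller than $d^n$ in (i) and (ii), nor smaller than $d^{n+1}$ in (iii).
\end{theorem}

Part (ii) removes the assumption of an isolated solution from Koll\'ar's theorem, with no loss in the exponent. For (iii), the previous bound was $(8d)^{2(n+7)}$, due to Basu and Mohammad-Nezhad \cite{BM}.

\subsubsection*{Unconstrained problems and Newton polytopes}

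For a polynomial $f$, let $Q_f\subset\R^n$ be the convex hull of the origin, the unit vectors, and the exponent vectors of the partial derivatives of $f$.

\begin{theorem}\label{thm:poly}
Every polynomial $f:\R^n\to\R$ of degree at most $d$ satisfies $(\mathrm{L}_N)$ at every $c\in\R$, with
\[
N=n!\vol(Q_f)+1\ \le\ (d-1)^n+1 .
\]
The inequality of Theorem~\ref{thm:error}(i) holds for $f$ with this $N$ in place of $E$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\ge4$ and $d\ge3$. There are polynomials $f_0,f_\infty\in\Z[x_1,\dots,x_n]$, of degree at most $d$ and with at most $n$ terms, with the following property. For $c=0$, every $N<(d-1)^n/8$ and every $\kappa$, inequality \eqref{eq:L} fails for $f_0$ in every neighbourhood of the origin, and fails for $f_\infty$ outside every ball.
\end{theorem}

Thus the worst exponent of a polynomial grows with $n$ at the rate $d-1$ exactly. The bounds recalled above only placed this rate between $d/2$ and $3d-3$.

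Two questions remain open. We do not know how much of the factor between $d^n$ and $E(n,d)$ is needed when $n\ge3$. Also, Theorem~\ref{thm:lower} is about general critical points. At local minima of polynomials of even degree, our results leave the rate between $d/2$ and $d-1$.

\subsection{Organization and proof strategies}

In \S\ref{sec:leg} we prove a gradient inequality on any complex algebraic variety of dimension $n$ on which $dz=\sum\xi_j\,dx_j$. It suffices to check it along finitely many divisors of a partial compactification. The orders of vanishing along these divisors are local degrees of certain projections, so the global degrees bound them.

In \S\ref{sec:con} we place all subgradients of $f$ on finitely many such varieties. They are limits of conormal varieties of smooth complete intersections. Each limit involves at most $n+1$ of the polynomials $g_i$, which is why $s$ does not affect the exponent. This proves Theorems~\ref{thm:main} and~\ref{thm:error}. In \S\ref{sec:uncon} we prove Theorems~\ref{thm:poly} and~\ref{thm:lower}. The appendix states the three standard bounds that we quote.

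Several ingredients have a history. Lejeune-Jalabert and Teissier \cite{LT} read \L{}ojasiewicz exponents off the divisors of a normalized blow-up. B\'ezout bounds for the multiplicities of such divisors underlie the effective Nullstellens\"atze of Ein and Lazarsfeld \cite{EL} and Hickel \cite{Hi}, and \S\ref{sec:leg} adapts this idea. Perturbing the constraints and counting critical points for each active set is the method of \cite{JPT}; see also \cite{Ko}. That limits of conormal varieties are Legendrian is classical \cite{FKM}. The chains of monomials in \S\ref{sec:uncon} are familiar from the classification of weighted homogeneous singularities \cite{KSk}.

\subsection{Notation}\label{sec:notation}

Norms are Euclidean or Hermitian, $\lg$ is the binary logarithm, bitsizes are at least $1$, and $\dist(x,\varnothing)=\infty$. We extend $f$ by $+\infty$ outside $\scX$, and lower semicontinuity refers to this extension.

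A vector $\xi\in\R^n$ is a \emph{Fr\'echet subgradient} of $f$ at $x\in\scX$ if
\[
f(y)\ge f(x)+\xi\cdot(y-x)-o(\|y-x\|)\qquad\text{as }y\to x .
\]
The \emph{limiting subdifferential} $\partial f(x)$ consists of the $\xi$ for which $(x,f(x),\xi)$ is a limit of triples $(x',f(x'),\xi')$, with $\xi'$ a Fr\'echet subgradient at $x'$. For a polynomial on $\R^n$ it is $\{\nabla f(x)\}$.

The \emph{degree} of a rational map between irreducible complex varieties of the same dimension is the number of points in a general fibre. It is $0$ if the map is not dominant.

\section{Legendrian varieties and critical values at infinity}\label{sec:leg}

We use coordinates $(x,z,\xi)$ on $\C^n\times\C\times\C^n$, and we put $\omega=dz-\sum_j\xi_j\,dx_j$.

\begin{definition}\label{def:leg}
A \emph{Legendrian variety} is an irreducible algebraic subset $\Lambda\subset\C^{2n+1}$ of dimension $n$ on whose smooth part $\omega$ vanishes.

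A \emph{frame} on $\Lambda$ consists of two denominators $X\in\{1,x_1,\dots,x_n\}$ and $\Xi\in\{\xi_1,\dots,\xi_n\}$, not identically zero on $\Lambda$, and a tuple $\phi$ of $n-1$ distinct members of the list
\[
x_j/X\quad(x_j\neq X),\qquad \xi_j/\Xi\quad(\xi_j\ne\Xi).
\]
Each frame gives two rational maps $(\phi,z)$ and $(\phi,\Xi)$ from $\Lambda$ to $\C^n$. We set
\[
\mu(\Lambda):=\max\deg(\phi,z),\qquad \mu'(\Lambda):=\max\deg(\phi,\Xi),
\]
where the maxima run over all frames, and are $0$ if there is none.
\end{definition}

\begin{proposition}\label{prp:leg}
Let $\Lambda$ be a Legendrian variety, and let $N$ be a positive integer with $N\ge\min\{\mu(\Lambda),\mu'(\Lambda)+1\}$. For every $c\in\C$ there is $\kappa>0$ such that
\[
\rho(x)^2\|\xi\|\ge\kappa\,|z-c|^{1-1/N}\qquad\text{for all }(x,z,\xi)\in\Lambda\text{ with }0<|z-c|\le\kappa .
\]
\end{proposition}

\begin{proof}
If $z$ is constant on $\Lambda$, the statement is vacuous for small $\kappa$. So assume that it is not. Since $\omega$ vanishes, $\xi$ is then not identically zero on $\Lambda$.

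\emph{Step 1: a model that is proper over the $z$-line.} Embed $\Lambda\setminus\{\xi=0\}$ in $\PP^n\times\C\times\PP^n\times\PP^{n-1}$ by
\begin{equation}\label{eq:emb}
(x,z,\xi)\longmapsto\big([1:x],\,z,\,[1:\xi],\,[\xi]\big).
\end{equation}
Let $Y$ be the normalization of the closure of the image. It is birational to $\Lambda$, and $z:Y\to\C$ is proper. For each pair of denominators, let $Y_{X,\Xi}$ be the preimage of the corresponding affine charts in the first and last factors. The functions $1/X$, $x_j/X$ and $\xi_j/\Xi$ are regular there, and these open sets cover $Y$.

We will show that
\[
R_{X,\Xi}:=\frac{(z-c)^{N-1}}{(X^2\,\Xi)^N}
\]
is regular on $Y_{X,\Xi}$, away from finitely many fibres $\{z=c'\}$ with $c'\ne c$. As $Y$ is normal, it is enough to check this along prime divisors. For a prime divisor $D\subset Y$, with order function $v$, put
\[
a=-\min\{0,v(x_1),\dots,v(x_n)\}\ge0,\qquad p=v(z-c)\ge0,\qquad q=\min_jv(\xi_j).
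\]
If $D$ meets $Y_{X,\Xi}$, then $v(X)=-a$ and $v(\Xi)=q$. So we need
\begin{equation}\label{eq:goal}
(N-1)\,p\ \ge\ N\,(q-2a).
\end{equation}
This is clear if $q\le0$. Only finitely many divisors have $q>0$, and we discard those on which $z$ is a constant different from $c$. Let $D$ be one of the others.

\emph{Step 2: the condition $\omega=0$.} Take analytic coordinates $(u,y_1,\dots,y_{n-1})$ at a general point of $D$, with $D=\{u=0\}$. Let $\theta$ be one of the vector fields $u\,\partial/\partial u$ and $\partial/\partial y_i$. Applying $\theta$ does not lower the order of a function along $D$, and $\theta z=\sum_j\xi_j\,\theta x_j$. Hence
\begin{equation}\label{eq:theta}
v(\theta z)\ge q-a .
\end{equation}
If $z$ is not constant on $D$, then some $\partial z/\partial y_i$ has order $0$. So $q\le a$, and \eqref{eq:goal} holds.

We are left with the case $z|_D=c$, that is, $p\ge1$. Then $u\,\partial z/\partial u$ has order $p$, and \eqref{eq:theta} gives $p\ge q-a$. If $a=0$, the functions $u\,\partial x_j/\partial u$ vanish on $D$, and the same computation gives $p\ge q+1$. Therefore, whether $a=0$ or $a\ge1$,
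\begin{equation}\label{eq:pq}
p\ \ge\ q-2a+1 .
\end{equation}

\emph{Step 3: orders of vanishing are local degrees.} Choose denominators such that $D$ meets $Y_{X,\Xi}$, with $X=1$ if $a=0$. Then $1/X$ is constant on $D$. So are $z$ and, because $q>0$, the point $[1:\xi]$. The map from $Y$ to the product in \eqref{eq:emb} is finite, so the image of $D$ has dimension $n-1$. Consequently $n-1$ of the functions $x_j/X$ and $\xi_j/\Xi$ are algebraically independent on $D$. They form a frame $\phi$.

At a general point of $D$, the functions $(\phi,u)$ are local coordinates on $Y$, and $z-c$ is $u^p$ times a unit. After a change of $u$, the map $(\phi,z-c)$ reads $(\phi,u^p)$. So all values in a non-empty open set have at least $p$ preimages, and $p\le\mu(\Lambda)$. In the same way $q\le\mu'(\Lambda)$.

Put $q'=q-2a$. By \eqref{eq:pq} we have $q'+1\le\min\{p,q+1\}\le N$. Using \eqref{eq:pq} once more,
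\[
(N-1)\,p\ \ge\ (N-1)(q'+1)\ =\ Nq'+(N-1-q')\ \ge\ Nq' .
\]
This is \eqref{eq:goal}.

\emph{Step 4: compactness.} Take a closed disc around $c$ that contains none of the discarded values. Its preimage in $Y$ is compact. It is covered by finitely many compact sets, one in each $Y_{X,\Xi}$, defined by requiring $1/X$, $x_j/X$ and $\xi_j/\Xi$ to have modulus at most $1$. The function $R_{X,\Xi}$ is bounded on the corresponding set. Since $|X|\le\rho(x)$ and $|\Xi|\le\|\xi\|$, we obtain
\[
|z-c|^{N-1}\le C\,\big(\rho(x)^2\|\xi\|\big)^N
\]
at the points of $\Lambda\setminus\{\xi=0\}$ over the disc. By density, this extends to all points of $\Lambda$ over its interior.
\end{proof}

\section{Constrained optimization without non-degeneracy conditions}\label{sec:con}

Let $f$ have degree at most $d$, with graph described by $g_1,\dots,g_s$. We write $w=(x,z)$.

\subsection{A deformation to smooth complete intersections}

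For a non-empty $I\subset\{1,\dots,s\}$ with $k=|I|\le n+2$, consider $g_I=(g_i)_{i\in I}:\C^{n+1}\to\C^k$. Its critical points are those where the differential is not onto. They are defined by minors of degree at most $kd$; for $k=n+2$ all points are critical. By the theorems of Sard and B\'ezout, the critical values are zeros of a non-zero polynomial $P_I$ of degree $(nd)^{\OO(n)}$.

Choose positive integers $b_1,\dots,b_s$ such that $P_I(\beta)\ne0$ for every such $I$ and every vector $\beta=(\pm b_i)_{i\in I}$. We only have to avoid the zeros of one non-zero polynomial of degree $(snd)^{\OO(n)}$, so we may assume that
\begin{equation}\label{eq:b}
\lg b_i=\OO(n\lg(snd)).
\end{equation}
Let $U$ be the set of $\varepsilon\in\C\setminus\{0\}$ such that $P_I(\varepsilon\beta)\neq0$ for all pairs $(I,\beta)$. It contains $1$, so its complement is finite. For $\varepsilon\in U$, the gradients of the $g_i$, $i\in I$, are independent on $\{g_I=\varepsilon\beta\}$. In particular, this set is empty when $k=n+2$.

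For each pair $(I,\beta)$ with $k\le n+1$, define
\[
T^\circ=\big\{(\varepsilon,w,\xi)\in U\times\C^{2n+1}\ :\ g_I(w)=\varepsilon\beta,\ \ (\xi,-1)\in\operatorname{span}\{\nabla g_i(w):i\in I\}\big\}.
\]
This set is closed in $U\times\C^{2n+1}$. It is an open part of a $\PP^{k-1}$-bundle over a smooth variety of dimension $n+2-k$. So, unless it is empty, it is smooth of pure dimension $n+1$, and $\varepsilon$ is a submersion on it.

Let $T$ be the closure of $T^\circ$ in $\C\times\C^{2n+1}$, and let $T_\varepsilon\subset\C^{2n+1}$ be its fibre over $\varepsilon$. The fibre $T_0=T_0(I,\beta)$ is empty or of pure dimension $n$.

\begin{lemma}\label{lem:approx}
Let $\xi\in\partial f(x)$. For some pair $(I,\beta)$, the point $(0,x,f(x),\xi)$ is a limit of real points of $T^\circ$ with $\varepsilon>0$. In particular, $(x,f(x),\xi)\in T_0(I,\beta)$.
\end{lemma}

\begin{proof}
There are finitely many pairs, so the points with this property form a closed set. We may therefore assume that $\xi$ is a Fr\'echet subgradient. Put $w=(x,f(x))$ and $\nu=(\xi,-1)$. Let $J$ index the $g_i$ that vanish at $w$, and let $V\subset\R^{n+1}$ be their common zero set. At points of $V$ near $w$, all of $g_1,\dots,g_s$ have the same signs as at $w$. So these points belong to the graph of $f$.

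Fix $0<\delta<1$, and put
\[
\psi(w')=\nu\cdot(w'-w)-\delta\,\|w'-w\| .
\]
By the definition of a Fr\'echet subgradient, there is a closed ball $B$ around $w$ such that $\psi<0$ on $(V\cap B)\setminus\{w\}$. For $\varepsilon>0$, let $w_\varepsilon$ maximize $\psi$ on the compact set
\[
V_\varepsilon=\{w'\in B\ :\ |g_i(w')|\le\varepsilon b_i\ \text{ for all }i\in J\}.
\]
The point $w$ is interior to $V_\varepsilon$, and $\|\nu\|>\delta$. Hence $\psi(w_\varepsilon)>0$, and $w_\varepsilon\ne w$. As $\varepsilon\to0$, every accumulation point of $w_\varepsilon$ lies in $V\cap B$ and has $\psi\ge0$. Thus $w_\varepsilon\to w$.

For small $\varepsilon$, we have $\varepsilon\in U$, and $w_\varepsilon$ is interior to $B$. The function $\psi$ is smooth at $w_\varepsilon$, and its gradient $\nu'$ there satisfies $\|\nu'-\nu\|=\delta$. In particular, the last coordinate of $\nu'$ is not zero, so some constraint is active at $w_\varepsilon$. The active constraints read $g_I=\varepsilon\beta$. By the choice of $U$, there are at most $n+1$ of them, and their gradients are independent. By Lagrange's rule, $\nu'$ is in the span of these gradients.

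Rescaling $\nu'$ to the form $(\xi',-1)$ gives a real point $(\varepsilon,w_\varepsilon,\xi')$ of $T^\circ$. It is arbitrarily close to $(0,w,\xi)$ if we take first $\delta$, and then $\varepsilon$, small. One pair $(I,\beta)$ occurs along a subsequence.
\end{proof}

\subsection{Bounding the degrees of the limit}

\begin{lemma}\label{lem:limit}
Every irreducible component $\Lambda$ of $T_0(I,\beta)$ is a Legendrian variety with $\mu(\Lambda)\le E(n,d)$.
\end{lemma}

\begin{proof}
For $\varepsilon\in U$, the covector $(\xi,-1)$ annihilates the tangent space of $\{g_I=\varepsilon\beta\}$. So $\omega$ vanishes on $T_\varepsilon$, and $\omega\wedge d\varepsilon=0$ on $T^\circ$. In the normalization of $T$, take a prime divisor that maps onto $\Lambda$. At a general point of it we can write $\varepsilon=u^j$, where $u$ is a local coordinate. The pull-back of $\omega$ is holomorphic and satisfies $\omega\wedge du=0$. It therefore restricts to zero on $\{u=0\}$. The divisor maps to $\Lambda$ by a finite map, which is a local isomorphism at a general point. Hence $\Lambda$ is Legendrian.

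Now take a frame $\phi$ on $\Lambda$. Say that it has $n-m$ members $x_j/X$ and $m-1$ members $\xi_j/\Xi$, where $1\le m\le n$. Let $M$ be the degree of $(\phi,z)$. A general fibre consists of $M$ points, at which $X\Xi\ne0$, and which lie on no other component of $T_0$. After clearing denominators, the equations of this fibre define an affine subspace
\[
\Pi=L\times\{z_0\}\times H\subset\C^n\times\C\times\C^n
\]
of codimension $n$. Here $L$ is affine of dimension $m$, and $H$ is linear of codimension $m-1$. The $M$ points are isolated in $T_0\cap\Pi$.

At each of them, $T\cap(\C\times\Pi)$ has dimension at least $1$, and $\varepsilon=0$ cuts out an isolated point. So it is a curve there, on each branch of which $\varepsilon$ is not constant. It follows that $T_\varepsilon\cap\Pi$ has at least $M$ isolated points for small $\varepsilon\in U$.

Write $(\xi,-1)=\sum_{i\in I}\lambda_i\nabla g_i$. As the gradients are independent, this identifies $T_\varepsilon\cap\Pi$ with an open part of the set of solutions $(x,[\lambda])\in L\times\PP^{k-1}$ of
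\[
g_I(x,z_0)=\varepsilon\beta,\qquad \sum_{i\in I}\lambda_i\,\nabla_x g_i(x,z_0)\in H .
\]
After homogenizing in $x$, these are $k$ equations of bidegree $(d,0)$ and $m-1$ equations of bidegree $(d-1,1)$ on $\PP^m\times\PP^{k-1}$. By Theorem~\ref{thm:bezout}, we have $M=0$ if $k>m$, and otherwise
\[
M\le\binom{m-1}{k-1}\,d^k(d-1)^{m-k}\le E(n,d).\qedhere
\]
\end{proof}

\subsection{Bounding the exponent and the constant}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Put $E=E(n,d)$. By Lemmas~\ref{lem:approx} and~\ref{lem:limit}, the triples $(x,f(x),\xi)$ with $\xi\in\partial f(x)$ lie on finitely many Legendrian varieties with $\mu\le E$. Applying Proposition~\ref{prp:leg} to each of them, and taking the smallest $\kappa$, gives $(\mathrm{L}_E)$.

Now let the $g_i$ have integer coefficients, and let $c=0$. Fix a pair $(I,\beta)$. Let $A\subset\R^4$ be the set of $(\varepsilon,z,r,t)$ with $\varepsilon>0$ for which there are real $x,\xi,\lambda$ such that
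\[
g_I(x,z)=\varepsilon\beta,\qquad(\xi,-1)=\sum_{i\in I}\lambda_i\nabla g_i(x,z),\qquad r=1+\|x\|^2,\qquad t=\|\xi\|^2 .
\]
This formula has one block of $\OO(n)$ quantified variables, and four free variables. By Theorem~\ref{thm:qe} and \eqref{eq:b}, the set $A$ is described by polynomials of degree $d^{\OO(n)}$ and bitsize $(\tau+\lg s)d^{\OO(n)}$. Consider the following statement about $\kappa$:
\begin{equation}\label{eq:kappa}
(0,z,r,t)\in\overline A\ \text{ and }\ 0<|z|\le\kappa\quad\Longrightarrow\quad r^{2E}t^{E}\ge\kappa^{2E}z^{2E-2}.
\end{equation}
Bounds on $r$ and $t$ bound $x$ and $\xi$. So every point $(0,z,r,t)\in\overline A$ comes from a point of $T_0(I,\beta)$. By Proposition~\ref{prp:leg}, statement \eqref{eq:kappa} is true for all small $\kappa>0$.

Written with the quantifier-free description of $A$, it is a first-order formula in $\OO(1)$ variables, of degree $d^{\OO(n)}$. By Theorem~\ref{thm:qe} again, its truth depends only on the signs of polynomials in $\Z[\kappa]$ of bitsize $(\tau+\lg s)d^{\OO(n)}$. By Cauchy's bound, they have no root in $(0,2^{-\eta}]$ for some $\eta$ of this order. Hence \eqref{eq:kappa} holds for $\kappa=2^{-\eta}$ and for all pairs $(I,\beta)$. Lemma~\ref{lem:approx} turns this into \eqref{eq:L}.
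\end{proof}

\subsection{Error bounds and the approach to the infimum}

The passage from a gradient inequality to an error bound is a standard variational argument. We give it with the weight $\rho$.

\begin{lemma}\label{lem:error}
Let $f$ be lower semicontinuous and satisfy $(\mathrm{L}_N)$ at $c$, with constant $\kappa$. Put $S=\{f\le c\}$ and $\delta(x)=\min\{\dist(x,S),\rho(x)\}$. Then
\[
f(x)-c\ \ge\ \Big(\frac{\kappa}{9N}\cdot\frac{\delta(x)}{\rho(x)^2}\Big)^N\qquad\text{for all }x\in\scX\setminus S .
\]
\end{lemma}

\begin{proof}
The right-hand side is at most $\kappa$, so we may assume that $f(x)-c\le\kappa$. As $S$ is closed, $r=\delta(x)/2$ is positive. On the closed ball of radius $r$ around $x$, the function $\psi=(f-c)^{1/N}$ is positive and lower semicontinuous. Let $y$ minimize
\[
\psi(y)+\psi(x)\,\|y-x\|^2/r^2
\]
on this ball. Comparing with the value at $x$ shows that $y$ is an interior point and that $\psi(y)\le\psi(x)$.

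Hence $\zeta=-2\psi(x)(y-x)/r^2$ is a Fr\'echet subgradient of $\psi$ at $y$, and $\|\zeta\|\le2\psi(x)/r$. Since $t\mapsto t^N$ is convex and increasing, $N\psi(y)^{N-1}\zeta$ is a Fr\'echet subgradient of $f$ at $y$. Apply \eqref{eq:L} to it, and use $\rho(y)\le\rho(x)+r\le\frac32\rho(x)$. We obtain
\[
\kappa\ \le\ N\rho(y)^2\|\zeta\|\ \le\ \frac{9N\rho(x)^2\,\psi(x)}{\delta(x)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:error}]
Part (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:error}. For an infimum that is not attained, take $c=f^*$, so that $S=\varnothing$.

For (ii), apply (i) to $f=\max_ih_i$ and $c=0$. The graph of $f$ is described by the polynomials $z-h_i$. Since $S$ is not empty, $\dist(x,S)$ is at most a constant times $\rho(x)$.

For (iii), let $\scX\subset\R^{n+1}$ be the graph of $g$, with coordinates $(x,u)$, and put $F(x,u)=|f(x)|$. The function $F$ is continuous on a compact set and has degree at most $d$. Its zero set $S$ lies in $\{u=0\}$. So both $\dist((x,u),S)$ and $\rho(x,u)$ are at least $|u|=|g(x)|$. As $\rho$ is bounded on $\scX$, the claim follows from (i) in $n+1$ variables.
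\end{proof}

The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:error} come from the classical monomial curve; compare \cite{Ko}.

\begin{example}
Let $\scX=\{0\le x_1\le1,\ x_{i+1}=x_i^d\ \text{for }1\le i<n\}$ and $f=x_n^d$. Then $f=x_1^{d^n}$ on $\scX$, and the distance to the minimizer is comparable to $x_1$. So the exponent in Theorem~\ref{thm:error}(i) is at least $d^n$. By Lemma~\ref{lem:error}, $(\mathrm{L}_N)$ fails at $0$ for $N<d^n$.

The same curve gives the bound $d^n$ in (ii), for the polynomials $\pm(x_{i+1}-x_i^d)$ and $\pm x_n^d$. For (iii), take $g=x_1^{1/d}$ on $\scX$. It has degree at most $d$, and $f=g^{d^{n+1}}$.
\end{example}

\begin{example}
The order $d^n$ is also needed at an infimum that is not attained. For $n\ge2$, let
\[
\scX=\{x_1\ge1,\ \ x_1^{d-1}x_2=1,\ \ x_{i+1}=x_i^d\ \text{for }2\le i<n\},\qquad f=x_n^d .
\]
Then $f^*=0$, and $f$ is comparable to $\rho^{-(d-1)d^{n-1}}$. By Lemma~\ref{lem:error}, $(\mathrm{L}_N)$ at $f^*$ requires $N\ge(d-1)d^{n-1}$.
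\end{example}

\section{Unconstrained optimization and Newton polytopes}\label{sec:uncon}

\subsection{Bounding the exponent}

For a polynomial no deformation is needed, and we use $\mu'$ instead of $\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The set $\Lambda=\{(x,f(x),\nabla f(x)):x\in\C^n\}$ is a Legendrian variety isomorphic to $\C^n$. Take a frame for which $(\phi,\Xi)$ is dominant. A general fibre lies in $(\C^*)^n$. It consists of isolated solutions of $n$ equations, each of the form
\[
x_j=\alpha_jX\qquad\text{or}\qquad \partial f/\partial x_j=\gamma_j ,
\]
with constants $\alpha_j,\gamma_j$. The exponent vectors of these equations lie in $Q_f$. By Theorem~\ref{thm:bk}, $\mu'(\Lambda)\le n!\vol(Q_f)$. This is at most $(d-1)^n$, because $Q_f$ lies in $d-1$ times the standard simplex. Proposition~\ref{prp:leg} and Lemma~\ref{lem:error} now give the two statements.
\end{proof}

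The same proof gives the gradient inequality for complex polynomials on $\C^n$.

\subsection{Polynomials with nearly the largest exponent}

We construct weighted homogeneous polynomials in which one variable has a very small weight. A chain of monomials makes the weights of the other variables converge geometrically to $1/d$. Two further monomials turn the remaining error into the weight of a new variable.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $m=n-2\ge2$, and call the variables $t,y,x_1,\dots,x_m$. Take the $m$ monomials
\begin{equation}\label{eq:chain}
x_1^{d-1}x_2,\quad x_2^{d-1}x_3,\quad\dots,\quad x_{m-1}^{d-1}x_m,\quad x_m^{d-1},
\end{equation}
and add one of the pairs (A) or (B) in the table below. For $d\ge4$ we write $d=2e+r$, with $r\in\{0,1\}$ and $e\ge2$. All the monomials have degree at most $d$.

\emph{The weights.} The exponent matrix of these $n$ monomials is triangular in a suitable order, with non-zero diagonal. So there are unique weights $w$ of the variables that give each monomial the weight $1$. Write $w(x_i)=1/d+\delta_i$ and $w(y)=2/d+\delta_0$. From \eqref{eq:chain} we get
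\[
\delta_m=\frac1{d(d-1)},\qquad \delta_i=-\frac{\delta_{i+1}}{d-1}\quad(1\le i<m),\qquad\text{so that}\quad|\delta_1|=\frac1{d(d-1)^m}.
\]
The monomial of the pair that does not contain $t$ determines $\delta_0$. The other one then determines $w(t)$:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c}
 & \text{pair} & \delta_0 & w(t)\\ \hline
d\ge4,\ \text{(A)} & t^ey^ex_1^r,\quad y^{e-1}x_1^{r+2} & -\frac{r+2}{e-1}\,\delta_1 & \frac{d}{e(e-1)}\,\delta_1\\
d\ge4,\ \text{(B)} & y^ex_1^r,\quad t^{e-1}y^{e-1}x_1^{r+2} & -\frac re\,\delta_1 & -\frac{d}{e(e-1)}\,\delta_1\\
d=3,\ \text{(A)} & yx_1,\quad tyx_2 & -\delta_1 & 3\delta_1\\
d=3,\ \text{(B)} & tyx_1,\quad yx_2 & 2\delta_1 & -3\delta_1
\end{array}
\]
We have $|\delta_i|<1/d$ for $i\ge1$, and $|\delta_0|\le3|\delta_1|<1/d$. So the weights of $y,x_1,\dots,x_m$ are positive. One of the two pairs gives $w(t)=1/K$ and the other gives $w(t)=-1/K$, where
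\[
K=e(e-1)(d-1)^{n-2}\quad\text{if }d\ge4,\qquad K=2^{n-2}\quad\text{if }d=3 .
\]
Since $e(e-1)\ge e^2/2\ge(d-1)^2/8$, in all cases $K\ge(d-1)^n/8$.

\emph{The coefficients.} Let $f$ be a non-zero integer combination of the $n$ monomials whose partial derivatives with respect to $y,x_1,\dots,x_m$ vanish at $\mathbf 1=(1,\dots,1)$. It exists because these are $n-1$ linear conditions. The exponent matrix is invertible, so $\partial f/\partial t$ does not vanish at $\mathbf1$. By Euler's identity,
\[
\sigma:=f(\mathbf1)=w(t)\,\frac{\partial f}{\partial t}(\mathbf 1)\ne0 .
\]

\emph{The arc.} For $u>0$, let $\gamma(u)$ be the point at which each variable equals $u$ raised to its weight. By weighted homogeneity, all partial derivatives except $\partial f/\partial t$ vanish at $\gamma(u)$, and
\[
f(\gamma(u))=\sigma u,\qquad\|\nabla f(\gamma(u))\|=K\,|\sigma|\,u^{1-w(t)} .
\]
Let $u\to0$. If $w(t)=1/K$, then $\gamma(u)$ tends to the origin; this polynomial is $f_0$. If $w(t)=-1/K$, then $\rho(\gamma(u))\sim u^{-1/K}\to\infty$; this polynomial is $f_\infty$, and $0$ is one of its asymptotic critical values. In both cases $\rho^2\|\nabla f\|\sim K|\sigma|u^{1-1/K}$ along $\gamma$. Hence $\rho^2\|\nabla f\|/|f|^{1-1/N}$ tends to $0$ along $\gamma$ for every $N<K$.
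\end{proof}

\begin{example}
The pair (A) also makes sense for $d=4$ and $m=1$. It gives $f=3t^2y^2-6yx^2+4x^3$. On the curve $x=y=t^2$ we have $f=t^6$ and $\|\nabla f\|=6|t|^5$. Each further link of the chain \eqref{eq:chain} multiplies $K=6$ by $3$.
\end{example}

\appendix

\section{Standard results and bounds}

In the first two statements, the solution set may also have components of positive dimension.

\begin{theorem}[Bihomogeneous B\'ezout bound, \cite{MS}]\label{thm:bezout}
Consider $m+l$ bihomogeneous equations on $\PP^m\times\PP^l$, of bidegrees $(a_i,b_i)$. The number of isolated solutions is at most the coefficient of $u^mv^l$ in $\prod_i(a_iu+b_iv)$.
\end{theorem}

\begin{theorem}[Kushnirenko, Bernstein, \cite{Be}]\label{thm:bk}
A system of $n$ polynomial equations in $n$ variables, whose exponent vectors lie in a lattice polytope $Q\subset\R^n$, has at most $n!\vol(Q)$ isolated solutions in $(\C^*)^n$.
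\end{theorem}

\begin{theorem}[Quantifier elimination, {\cite[Theorem 14.16]{BPR}}]\label{thm:qe}
Consider a prenex formula over $\R$ with $\ell$ free variables and blocks of $k_1,\dots,k_j$ quantified variables. Suppose that its polynomials have degree at most $d$, and integer coefficients of bitsize at most $\tau$. Then it is equivalent to a quantifier-free formula whose polynomials have degree $d^{\OO(k_1)\cdots\OO(k_j)}$, and integer coefficients of bitsize $\tau\,d^{\OO(k_1)\cdots\OO(k_j)\OO(\ell)}$.
\end{theorem}

\end{document}
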